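# Sharp interpolation inequalities for unglued and degenerate generators on an unknown manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stéphanovitch (2025) estimates a $\beta$-smooth density on an unknown $d$-dimensional manifold by training Gaussian generators against a discriminator of regularity $d/2$. The analysis requires the generators to be non-degenerate and glued into a manifold. We determine what each requirement is worth, by proving interpolation inequalities between Hölder Integral Probability Metrics (IPMs) with optimal exponents. Without gluing, the adversarial loss still guarantees the minimax rates, up to logarithms, exactly when $d=2$ or $d\ge 2\beta+4$. If non-degeneracy is also dropped, then for generators with $k\ge d$ latent variables the regularity $\beta$ is replaced by the Sard exponent $(\beta+d-k)_+/(\beta+1)$.

## 1 Introduction

### 1.1 From glued charts to free generators

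On a $d$-dimensional manifold, the empirical measure converges at nearly the parametric rate for the Hölder IPM of order $d/2$. An interpolation inequality turns a bound for this weak metric into optimal bounds for stronger ones, provided that the estimator has a smooth density on a smooth manifold.

Stéphanovitch (2025) secures this property with two devices: a penalty on the Jacobians of the generators, and a gluing map adapted from Fefferman et al. (2020). The numerical scheme of that paper drops the first and postpones the second, with no observed loss of accuracy. We ask which of these constraints are needed for a small adversarial loss to imply a small error.

We find the optimal interpolation exponent at each level of constraint. For the Wasserstein distance, the rates guaranteed by a loss of order $n^{-1/2}$ are as follows.

| Generators | Guaranteed rate |
|---|---|
| non-degenerate and glued | $n^{-\frac{\beta+1}{2\beta+d}}$ |
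| non-degenerate, not glued | $n^{-\frac{\beta+1}{2\beta+d}}\vee n^{-\frac1{d\wedge4}}$ |
| free, with $k\ge d$ latent variables | $n^{-\frac{b+1}{2b+d}}\vee n^{-\frac1{d\wedge4}}$, where $b=\frac{(\beta+d-k)_+}{\beta+1}$ |

The first line was known up to logarithms. The other two have the following consequences.

- (i) Gluing improves the guarantee exactly when $3\le d<2\beta+4$.
- (ii) The Jacobian constraint matters in every dimension $d\ge3$. Without it, less than one derivative is usable, however large $\beta$ is.
- (iii) Each superfluous latent variable lowers $b$ by $1/(\beta+1)$. For $k\ge d+\beta$, the guarantee is the rate $n^{-1/d}$ of the empirical measure.
- (iv) For $d=2$, the dimension of the synthetic experiments in Stéphanovitch (2025), the three rates coincide.

### 1.2 Related works

#### 1.2.1 Interpolation inequalities and minimax estimators

- Divol (2022) and Tang and Yang (2023) identify the minimax rates on an unknown manifold. For the IPM of order $\gamma\ge1$, the rate is $n^{-(\beta+\gamma)/(2\beta+d)}\vee n^{-1/2}$ up to logarithms.
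- Stéphanovitch, Aamari and Levrard (2024) prove an interpolation inequality for embedded tori, and Stéphanovitch (2024) extends it to closed submanifolds. These are the closest results to ours. They require both measures to have smooth densities on regular submanifolds, and they lose logarithmic factors. We borrow from them the separation of tangential and normal errors, and the use of Whitney-type test functions.
- For arbitrary smooth generators on the torus, Theorem 4.1 of Stéphanovitch, Aamari and Levrard (2024) attains minimax rates with discriminators built from the generator class, one class for each $\gamma$. For a fixed Hölder discriminator and such generators, the only interpolation bound we know of is the generic inequality (2) below.
- The rate $n^{-1/4}$ has the same origin as in overfitted finite mixtures (Chen, 1995): a symmetric splitting is only visible at second order.

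#### 1.2.2 Quantitative Sard theory

Yomdin (1983) shows by piecewise polynomial approximation that the critical values of a $(\beta+1)$-smooth map from a $k$-cube to $\mathbb R^d$ have box dimension at most $d-b$. We use his method to study the regularity of the image measure. Basu, Guo, Zhang and Zorin-Kranich (2021) use o-minimality to control oscillations of polynomial push-forwards to the line, and we use the same idea for vector-valued maps. Our extremal generator is a measure-preserving variant of the self-similar example of Whitney (1935).

## 2 Setting and main results

### 2.1 Hölder spaces, IPMs and notations

For $a>0$ and $i=\lceil a\rceil-1$, let $\|h\|_a$ be the sum of $\max_{j\le i}\|\nabla^jh\|_\infty$ and of the $(a-i)$-Hölder seminorm of $\nabla^ih$. Set $\|h\|_0=\|h\|_\infty$ and $\mathcal H^a_L=\{h:\|h\|_a\le L\}$. For a signed measure $\sigma$, define
$$\|\sigma\|_{-a}=\sup_{h\in\mathcal H^a_1}\int h\,d\sigma,\qquad d_a(\mu,\mu')=\|\mu-\mu'\|_{-a}.$$
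On bounded sets, $d_1$ is equivalent to the Wasserstein distance.

We write $\|\cdot\|_{TV}$ for the total variation norm, $|A|$ for Lebesgue measure, and $\mathcal N_k$ for the standard Gaussian law on $\mathbb R^k$. Densities are identified with measures.

Fix $\beta>1$, integers $p>d\ge2$ and $k\ge d$, and indices $1\le\gamma\le\eta$. Put $\bar\gamma=\gamma\wedge2$ and $\bar\eta=\eta\wedge2$. The constants $C,c>0$ depend only on these parameters and on the bounds $K,L$ below.

Let $S_t$ be convolution at scale $t\le1$ with a smooth kernel that is supported in the unit ball and reproduces polynomials of degree at most $2\beta+\eta+2$. For $0\le a\le(\beta+1)\vee\eta$,
$$\|S_th\|_{a'}\le Ct^{-(a'-a)_+}\|h\|_a,\qquad \|h-S_th\|_{a'}\le Ct^{a-a'}\|h\|_a,\tag{1}$$
where the second bound requires $a'\le a$. Writing $h=S_th+(h-S_th)$ and optimizing in $t$ gives, for all probability measures,
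$$d_\gamma\le C\,d_\eta^{\gamma/\eta}.\tag{2}$$

### 2.2 Assumptions

The target belongs to the model of Stéphanovitch (2025).

**Definition 1 (Regular measures).** A probability measure belongs to $\mathcal P_\beta$ if it is supported on a closed $d$-dimensional submanifold $\mathcal M\subset B^p(0,K)$ such that:

- for each $x\in\mathcal M$, the set $\mathcal M\cap B^p(x,1/K)$ is the graph of an $\mathcal H^{\beta+1}_K$ function over the tangent space at $x$;
- the measure has a density with respect to the volume of $\mathcal M$, which belongs to $\mathcal H^\beta_K$ in these charts and is at least $1/K$.

The next class describes non-degenerate generators before any gluing.

**Definition 2 (Unglued charts).** The class $\mathcal U$ consists of all finite convex combinations of measures $\phi_\#\zeta$. Here $\zeta\in\mathcal H^\beta_L(\mathbb R^d)$ is a probability density supported in the unit ball, $\phi\in\mathcal H^{\beta+1}_L(\mathbb R^d,\mathbb R^p)$, and $|\nabla\phi(z)e|\ge|e|/L$ for all $z\in\operatorname{supp}\zeta$ and $e\in\mathbb R^d$.

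The number of charts is unrestricted, and they may cross or run parallel to each other. In the last class, smoothness is the only constraint.

**Definition 3 (Free generators).** The class $\mathcal G_k$ consists of the convex combinations $\sum_{i=1}^m\alpha_i(g_i)_\#\mathcal N_k$ with $g_i\in\mathcal H^{\beta+1}_L(\mathbb R^k,\mathbb R^p)$, for a given $m\ge1$.

### 2.3 Main results

Define
$$b=\frac{(\beta+d-k)_+}{\beta+1},\qquad\theta_{\mathcal P}=\frac{\beta+\gamma}{\beta+\eta},\qquad\theta_{\mathcal U}=\frac{\beta+\gamma}{\beta+\eta}\wedge\frac{\bar\gamma}{\bar\eta},\qquad\theta_{\mathcal G}=\frac{b+\gamma}{b+\eta}\wedge\frac{\bar\gamma}{\bar\eta}.$$

**Theorem 1.** *Let $\mu^\star\in\mathcal P_\beta$ and $\Delta=d_\eta(\mu,\mu^\star)>0$.*

1. *If $\mu\in\mathcal P_\beta$, then $d_\gamma(\mu,\mu^\star)\le C\Delta^{\theta_{\mathcal P}}$.*
2. *If $\mu\in\mathcal U$, then $d_\gamma(\mu,\mu^\star)\le C\Delta^{\theta_{\mathcal U}}$.*
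3. *If $\mu\in\mathcal G_k$, then $d_\gamma(\mu,\mu^\star)\le Cm\log(2+1/\Delta)^{k/2}\Delta^{\theta_{\mathcal G}}$.*

The first item removes the logarithm from the inequality of Stéphanovitch (2024). In the second, the constant does not depend on the number of charts. None of the exponents can be improved.

**Theorem 2.** *Let $K,L$ be large enough and $\epsilon>0$. There is a measure $\mu^\circ\in\mathcal P_\beta\cap\mathcal U\cap\mathcal G_k$ with the following property. For every small enough $\Delta>0$, each of the three classes contains a measure $\mu$ with $d_\eta(\mu,\mu^\circ)\le\Delta$ and with $d_\gamma(\mu,\mu^\circ)$ at least*
$$c\Delta^{\theta_{\mathcal P}},\qquad c\Delta^{\theta_{\mathcal U}},\qquad c_\epsilon\Delta^{\theta_{\mathcal G}+\epsilon}$$
*respectively. In the last case one generator suffices.*

Now let $\mu_n$ be the empirical measure of an i.i.d. sample from $\mu^\star$. For a class $\mathcal C$, consider the measures that fit the data essentially as well as the target does:
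$$\mathcal C_n=\{\mu\in\mathcal C:\ d_{d/2}(\mu,\mu_n)\le d_{d/2}(\mu^\star,\mu_n)+n^{-1/2}\}.$$
This set contains the output of adversarial training over any subclass of $\mathcal C$, as long as the approximation and optimization errors add up to at most $n^{-1/2}$. With the convention $\sup\emptyset=0$, the risk guaranteed by the loss is
$$R_n(\mathcal C,\gamma)=\sup_{\mu^\star\in\mathcal P_\beta}\mathbb E\sup_{\mu\in\mathcal C_n}d_\gamma(\mu,\mu^\star).$$

**Theorem 3.** *For $K,L$ large enough, fixed $m$, and $1\le\gamma\le d/2$,*
$$R_n(\mathcal U,\gamma)=n^{o(1)}\Big(n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-\frac{\gamma\wedge2}{d\wedge4}}\Big),\qquad R_n(\mathcal G_k,\gamma)=n^{o(1)}\Big(n^{-\frac{b+\gamma}{2b+d}}\vee n^{-\frac{\gamma\wedge2}{d\wedge4}}\Big).$$
*In the upper bounds, $n^{o(1)}$ is a power of $\log n$. In particular, $R_n(\mathcal U,\gamma)$ is minimax optimal up to logarithms for all $\gamma\ge1$ if and only if $d=2$ or $d\ge2\beta+4$.*

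The lower bounds describe what the value of the loss can certify. They do not assert that an exact minimizer, or a particular optimization algorithm, selects one of the bad measures.

## 3 Proof of the interpolation inequalities

We first reduce Theorem 1 to a regularity estimate for two marginals of $\mu$, and then give that estimate for each class. The proofs of the intermediate statements are deferred to Appendix A. We may assume that $\Delta<1$.

### 3.1 Reduction to two marginals

Let $r_0$ be a small constant and $\mathcal M=\operatorname{supp}\mu^\star$. Take a smooth partition of unity on $\mathbb R^p$ with at most $C$ elements and uniformly bounded derivatives, as follows. One element $\chi_0$ vanishes on $\mathcal M$, and each of the others is supported in a ball of radius $r_0$ centred on $\mathcal M$. Since $\int\chi_0\,d\mu\le C\Delta$, it suffices to treat one of the other elements, say $\chi$.

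Choose orthonormal coordinates $(x,y)\in\mathbb R^d\times\mathbb R^{p-d}$ at the centre of its ball, in which $\mathcal M$ is locally the graph $y=u(x)$. Extend $u$ to $\mathbb R^d$ with $\|u\|_{\beta+1}$ bounded independently of $r_0$. Set
$$\pi(x,y)=x,\qquad w=y-u(x),\qquad\nu=\chi\mu,\qquad\sigma=\chi(\mu-\mu^\star).$$
The measure $f=\pi_\#(\chi\mu^\star)$ has a compactly supported density in $\mathcal H^\beta_C$. Moreover,
$$\Big|\int h\,d\sigma\Big|\le C\Delta\,\|h|_{B^p(0,1)}\|_\eta.\tag{3}$$

Fix a scale $\delta\in(0,1]$ with $\Delta\le\delta^\eta$, and put $\mathcal E=\delta^{-\eta}\Delta+\delta^\beta\le2$. The first result bounds the thickness of $\mu$ around $\mathcal M$.

**Proposition 1.** *For every probability measure $\mu$,*
$$\int|w|^{\bar\eta}d\nu\le C(\Delta+\delta^2\mathcal E^2),\qquad T:=\int|w|\mathbf 1_{|w|>\delta}\,d\nu\le C\delta\mathcal E.$$

The natural test function $|w|^2$ has only $\beta+1$ derivatives. The proof, in Section A.1, replaces it by a comparable function with one more. This extra derivative is what produces the threshold $d/2=\beta+2$.

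Next consider the tangential marginal $\nu_0=\pi_\#\nu$ and the normal displacement $\nu_1=\pi_\#(w\nu)$. Their oscillation below scale $\delta$ is
$$\Omega=\|\nu_0-S_\delta\nu_0\|_{TV}+\delta^{-1}\|\nu_1-S_\delta\nu_1\|_{TV}.$$

**Proposition 2.** *For every probability measure $\mu$,*
$$\|\nu_0-f\|_{TV}+\delta^{-1}\|\nu_1\|_{TV}\le C(\mathcal E+\Omega),\tag{4}$$
$$\|\sigma\|_{-\gamma}\le C\delta^\gamma(\mathcal E+\Omega)+C\min\Big\{\Delta^{\bar\gamma/\bar\eta},\ \delta^{\gamma-1}\int|w|\,d\nu\Big\}.\tag{5}$$

Section A.2 contains the proof. No structure of $\mu$ has been used so far.

### 3.2 Regularity of the generated measures

**Proposition 3.** *If $\mu\in\mathcal U\cup\mathcal P_\beta$, then $\Omega\le C\mathcal E$. If $\mu\in\mathcal P_\beta$, then also $\int|w|\,d\nu\le C\delta\mathcal E$.*

The proof, in Section A.3, isolates the role of gluing. When there is a single sheet, normal displacements cannot cancel in $\nu_1$.

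**Proposition 4.** *If $\mu\in\mathcal G_k$ and $k<d+\beta$, then $\Omega\le C\big(\mathcal E+m\log(2+1/\delta)^{k/2}\delta^b\big)$.*

This is the main estimate, proved in Section A.4. A free generator can create atoms and other singularities. We show that its image measure is regular wherever it is not concentrated, and that closeness to the bounded density $f$ limits the concentrated mass.

### 3.3 Proof of Theorem 1

For the first two items, take $\delta=\Delta^{1/(\beta+\eta)}$, so that $\mathcal E=2\delta^\beta$, and combine (5) with Proposition 3. For the third item with $b>0$, take $\delta=\Delta^{1/(b+\eta)}$, so that $\mathcal E\le2\delta^b$, and use Proposition 4 instead. In each case, sum over the partition of unity. If $b=0$, then $\theta_{\mathcal G}=\gamma/\eta$ and the claim is (2). ∎

## 4 Construction of the extremal generators

The exponent $\theta_{\mathcal P}$ comes from an oscillating density, and $\bar\gamma/\bar\eta$ from splitting the manifold into two sheets. To reach $b$, we need a smooth map whose image density is exactly flat apart from oscillations at one very small scale.

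**Proposition 5.** *Let $q\ge1$ be an integer, $s>1$, $\epsilon>0$ and $c_0=(s/q-1)_+$. There exist:*

- *a nonzero $\xi\in C_c^\infty(0,1)$ with $|\xi|\le1/2$, orthogonal to the polynomials of degree at most $\eta$;*
- *numbers $\lambda\in(0,1)$ and $\kappa\in[\lambda^\epsilon,1]$;*

*such that the following holds for every $J\in\mathbb N$, with $h=\lambda^J$. There is $B\in C_c^\infty((0,1)^q)$ with $\|B\|_s\le C_\epsilon h^{-c_0-\epsilon}$ such that, for $X$ uniform on the cube, $X_1+B(X)$ has density*
$$1+a\sum_{j=1}^N\xi\Big(\frac{t-t_j}h\Big),\qquad t\in[0,1].$$
*Here the intervals $(t_j,t_j+h)\subset(0,1)$ are disjoint, $0<a\le1$, and $aNh=\kappa^J$.*

We prove this in Section B.1. In Section B.2, the function $B$ is placed in a Gaussian tail of small probability, which compensates for its large norm. The resulting measure has exactly the same support as the target, so gluing cannot repair it.

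The next result, proved in Section B.4, shows that for $k=d$ this loss of regularity is due to latent regions of small probability.

**Proposition 6.** *The second item of Theorem 1 also holds for every convex combination $\mu=\sum_i\alpha_i(g_i)_\#\mathrm{Leb}_{\mathbb T^d}$ with $\alpha_i\ge1/L$ and $g_i\in\mathcal H^{\beta+1}_L(\mathbb T^d,\mathbb R^p)$, with no condition on the Jacobians.*

## A Proofs of the upper bounds

Write $u_t=S_tu$, and choose $C_1$ with $\|u-u_t\|_0\le C_1t$. Let $\vartheta:\mathbb R^{p-d}\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the ball of radius $C_1+1$. The cutoff $\vartheta_t(x,y)=\vartheta((y-u_t(x))/t)$ satisfies
$$\vartheta_t=1\text{ if }|w|\le t,\qquad\vartheta_t=0\text{ if }|w|\ge Ct,\qquad|\nabla^j\vartheta_t|\le Ct^{-j}.\tag{6}$$

### A.1 Proof of Proposition 1

The second bound follows from the first, because $T\le\delta^{1-\bar\eta}\int|w|^{\bar\eta}d\nu$ and $\Delta+\delta^2\mathcal E^2\le3\delta^{\bar\eta}\mathcal E$. If $\eta\le2$, the first bound is (3) applied to $|w|^\eta$, which vanishes on the support of $\chi\mu^\star$.

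Let $\eta>2$. Put $t_l=2^{-l}$, choose $J$ with $t_J\le\delta<2t_J$, and define
$$\tilde w=y-u_{t_0}-\sum_{l=1}^J\vartheta_{t_l}\,(u_{t_l}-u_{t_{l-1}}).$$

Consider a point in a ball of constant radius, and set $t=|w|\vee\delta$. Let $l_0\le J$ be the largest index with $t_{l_0}>|w|$, or $0$ if there is none. Then $t_{l_0}$ is comparable to $t$. By (6), near this point the terms with $l\le l_0$ telescope to give $y-u_{t_{l_0}}$. At most $C$ further terms are nonzero, and their scales are comparable to $t$. Hence (1) gives
$$|\tilde w-w|\le Ct^{\beta+1},\qquad|\tilde w|\le Ct,\qquad|\nabla^j\tilde w|\le C(1+t^{\beta+1-j})\quad(j\ge1),\tag{7}$$
with constants independent of $r_0$.

Let $i=\lceil\eta\rceil$ and $A=1+\delta^{\beta+2-\eta}$. By the Leibniz rule,
$$\big|\nabla^i|\tilde w|^2\big|\le C(1+t^{\beta+2-i})\le CA\,t^{\eta-i}\le CA|w|^{\eta-i}.\tag{8}$$

Take $X,X'$ in the unit ball at distance $r$, and a vertical unit vector $e$ with $\langle w(X),e\rangle\ge0$. Let $\Lambda$ be the Lipschitz constant of $w$. Join $X$ to $X'$ by the polygonal path through $X+(\Lambda+1)re$ and $X'+(\Lambda+1)re$. On the middle segment $|w|\ge r$, and on the two others $w$ moves along a line at unit speed.

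Since $-1<\eta-i\le0$, the integral of (8) along this path is at most $CAr^{\eta-i+1}$. As $\tilde w$ is bounded, it follows that $|\tilde w|^2$ has $\mathcal H^\eta$ norm at most $CA$ on the unit ball.

On the support of $\chi\mu^\star$ we have $|\tilde w|\le C\delta^{\beta+1}$. Therefore (3) yields
$$\int|\tilde w|^2d\nu\le CA\Delta+C\delta^{2\beta+2}\le C(\Delta+\delta^{\beta+2}\mathcal E)\le C(\Delta+\delta^2\mathcal E^2).$$
Finally, $|w|\le Cr_0$ on the support of $\chi$. For small $r_0$, (7) gives $|w|\le2|\tilde w|+C\delta^{\beta+1}$ there, which concludes the proof. ∎

### A.2 Proof of Proposition 2

Let $\|\psi\|_0\le1$. Testing (3) with $(S_\delta\psi)\circ\pi$, using the reflected kernel, gives $\|S_\delta(\nu_0-f)\|_{TV}\le C\delta^{-\eta}\Delta$. Also $\|f-S_\delta f\|_{TV}\le C\delta^\beta$. This bounds the first term of (4).

For vector-valued $\psi$, put $h=\langle S_\delta\psi(x),y-u_\delta(x)\rangle\vartheta_\delta$. By (1) and (6), $|\nabla^jh|\le C\delta^{1-j}$, so $\|h\|_\eta\le C\delta^{1-\eta}$. Moreover,
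$$|h-\langle S_\delta\psi,w\rangle|\le C\delta^{\beta+1}+C|w|\mathbf 1_{|w|>\delta}.$$
Using (3) and Proposition 1, we obtain
$$\|S_\delta\nu_1\|_{TV}\le C(\delta^{1-\eta}\Delta+\delta^{\beta+1}+T)\le C\delta\mathcal E.$$
This proves (4).

Now let $h\in\mathcal H^\gamma_1$ and $r=h-S_\delta h$. By (1) and (3), $|\int S_\delta h\,d\sigma|\le C\delta^\gamma\mathcal E$. By (1) and (4),
$$\Big|\int r(x,u(x))\,d\sigma\Big|\le\|r\|_0\|\nu_0-f\|_{TV}\le C\delta^\gamma(\mathcal E+\Omega).$$

It remains to bound $I=\int\big(r(x,y)-r(x,u(x))\big)d\nu$. Since $\|r\|_1\le C\delta^{\gamma-1}$, we have $|I|\le C\delta^{\gamma-1}\int|w|\,d\nu$. Alternatively, Taylor's formula in $y$ gives
$$|I|\le C\delta^{\gamma-1}\|\nu_1\|_{TV}+C\delta^{\gamma-\bar\gamma}\int|w|^{\bar\gamma}d\nu,$$
where the linear term is absent if $\gamma=1$. The first term is controlled by (4).

For the second term, Hölder's inequality and Proposition 1 give
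$$\int|w|^{\bar\gamma}d\nu\le C\Delta^{\bar\gamma/\bar\eta}+C(\delta\mathcal E)^{2\bar\gamma/\bar\eta}\le C\Delta^{\bar\gamma/\bar\eta}+C\delta^{\bar\gamma}\mathcal E.$$
This proves (5). ∎

### A.3 Proof of Proposition 3

By Proposition 1, the bound on $\Omega$ follows from
$$\Omega\le C(\delta^\beta+T/\delta).\tag{9}$$
As functions of $\nu$, $\Omega$ is a seminorm and $T$ is linear. It is therefore enough to treat one chart, so that $\nu=\phi_\#\rho$ with $\rho=\zeta\cdot\chi\circ\phi$.

By a further partition of unity with at most $C$ elements, we may assume that $\rho\in\mathcal H^\beta_C$ is nonnegative and supported in $B^d(z_0,r_1)$, with $z_0\in\operatorname{supp}\zeta$. Here $r_1$ is a small constant independent of $r_0$. Put $G=\pi\circ\phi$ and $v=w\circ\phi$.

**Graph case: $\|\nabla v(z_0)\|\le1/(2L)$.** Since $\phi=(G,u\circ G+v)$, the matrix $\nabla G(z_0)$ has a bounded inverse. Thus $G$ is a diffeomorphism on $B^d(z_0,3r_1)$ with inverse in $\mathcal H^{\beta+1}_C$. It follows that $\nu_0=a$ and $\nu_1=a\tilde v$, for compactly supported functions $0\le a\in\mathcal H^\beta_C$ and $\tilde v\in\mathcal H^{\beta+1}_C$. In particular, $\|a-S_\delta a\|_{TV}\le C\delta^\beta$.

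Let $\Lambda$ be the Lipschitz constant of $\tilde v$, and fix $x$.

- Suppose that $|\tilde v(x)|\le(\Lambda+1)\delta$, and let $P_a,P_v$ be the Taylor polynomials of $a,\tilde v$ at $x$. On $B^d(x,\delta)$,
$$a\tilde v-P_aP_v=(a-P_a)\tilde v+P_a(\tilde v-P_v)=O(\delta^{\beta+1}).$$
Hence $|a\tilde v-S_\delta(a\tilde v)|(x)\le C\delta^{\beta+1}$.
- Otherwise $|\tilde v|>\delta$ on $B^d(x,\delta)$, so $a\tilde v$ agrees there with $a\tilde v\mathbf 1_{|\tilde v|>\delta}$, whose $L^1$ norm is $T$.

Integrating in $x$ proves (9).

**Transversal case: $\|\nabla v(z_0)\|>1/(2L)$.** There are unit vectors $e,e'$ such that $\partial_e\langle v,e'\rangle\ge1/(4L)$ on $B^d(z_0,r_1)$. Put $z_j=z+12Lj\delta e$. The finite difference of $\rho$ of order $\lceil\beta\rceil$ along these points is $O(\delta^\beta)$, so
$$\rho(z)\le C\delta^\beta+C\sum_{j=1}^{\lceil\beta\rceil}\rho(z_j).$$
If $z$ lies in the ball and $|v(z)|\le\delta$, then each $z_j$ either lies outside the ball or satisfies $|v(z_j)|>\delta$. Integration gives
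$$\int\rho\le C\delta^\beta+C\int\rho\mathbf 1_{|v|>\delta}\le C(\delta^\beta+T/\delta).$$
Consequently $\int|w|\,d\nu\le C(\delta^{\beta+1}+T)$, and (9) follows.

Finally, let $\mu\in\mathcal P_\beta$. If $2r_0\le r_1$, then $\nu$ is a single piece of the above form, given by one graph chart of the support of $\mu$. In the graph case, $\int|w|\,d\nu=\|\nu_1\|_{TV}\le C\delta\mathcal E$ by (4). In the transversal case, the same bound follows from the previous paragraph and Proposition 1. ∎

### A.4 Proof of Proposition 4

Below, *definable* refers to the structure $\mathbb R_{\mathrm{an,exp}}$, which is o-minimal (van den Dries, Macintyre and Marker, 1994). We use three known facts.

- **(F1)** If $F(a,y)\ge0$ is semialgebraic, then $a\mapsto\int F(a,y)\,dy\in[0,\infty]$ is definable (Comte, Lion and Rolin, 2000).
- **(F2)** In a definable family, the sets have a uniformly bounded number of connected components. Functions of one variable have a uniformly bounded number of pieces on which they are continuous and monotone (van den Dries, 1998).
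- **(F3)** A definable map on a subset of $\mathbb R^d$ is $C^2$ on an open set of full measure in its domain (ibid.).

The families below are parametrized by cubes, real numbers, and coefficients of polynomials of bounded degree. The constants from (F2) are therefore uniform.

**Step 1: polynomial approximation.** Let $\Theta(v)$ be either $1$ or a coordinate of $\delta^{-1}v\,\vartheta(v/\delta)$. Then
$$|\Theta|\le C,\qquad|\nabla\Theta(v)|\le C\delta^{-1}\mathbf 1_{|v|\le C\delta}.\tag{10}$$
Since $T\le C\delta\mathcal E$, it suffices to bound $\|(\mathrm{Id}-S_\delta)\pi_\#(\Theta(w)\nu)\|_{TV}$.

Put $\ell=\delta^{1/(\beta+1)}$ and $V=m\log(2+1/\delta)^{k/2}$. Outside a set of Gaussian mass $\delta$, divide each of the $m$ latent spaces into cubes $Q$ of side $\ell$. There are at most $CV\ell^{-k}$ cubes in total, so
$$\sum_Q\delta\ell^{d-1}\le CV\ell^{\beta+d-k}=CV\delta^b.\tag{11}$$

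On a cube $Q$ of the $i$-th latent space, consider the $\mathcal H^{\beta+1}_C$ functions
$$G=\pi\circ g_i,\qquad v=w\circ g_i,\qquad\rho=\alpha_i(\chi\circ g_i)\mathcal N_k.$$
Let $P$ and $v_Q$ be the Taylor polynomials of $G$ and $v$ of degree $\lceil\beta\rceil$. Let $\rho_Q$ be the positive part of the Taylor polynomial of $\rho$, set to zero outside $Q$. On $Q$,
$$|G-P|+|v-v_Q|+|\rho-\rho_Q|\le C\delta,\qquad|\nabla G-\nabla P|+|\nabla v-\nabla v_Q|\le C\delta/\ell.\tag{12}$$
Discarding the Gaussian tails and replacing $\rho$ by $\rho_Q$ costs at most $CV\delta$ in total variation.

**Step 2: the concentrated part.** If all $d\times d$ minors of $\nabla P$ vanish identically, put $A_Q=P(Q)$, which is a null set.

Otherwise, order the variables as $z=(z',z'')\in\mathbb R^d\times\mathbb R^{k-d}$ so that $D=\det\nabla_{z'}P$ is a nonzero polynomial. The image of $\rho_Q$ under $z\mapsto(P(z),z'')$ has density
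$$F(x,z'')=\sum_{z':\ P(z)=x,\ D(z)\ne0}\frac{\rho_Q(z)}{|D(z)|}.\tag{13}$$
The number of terms is bounded, so $F$ is semialgebraic. By (F1), the density $\varphi(x)=\int F(x,z'')\,dz''$ of $P_\#\rho_Q$ is definable. Put $A_Q=\{\varphi>H\}$, where $H=2\|f\|_0+1$.

In both cases, let $m_Q=\int_{P^{-1}(A_Q)}\rho_Q$, so that $|A_Q|\le m_Q/H$. For $t\le C\ell$, we claim that
$$|A_Q+[-t,t]^d|\le|A_Q|+Ct\ell^{d-1}.\tag{14}$$
To see this, thicken the set in one coordinate at a time. At each stage it has diameter at most $C\ell$, and by (F2) it meets each coordinate line in at most $C$ intervals. Each interval grows by $2t$, which proves (14).

By (12), $G$ maps $Q\cap P^{-1}(A_Q)$ into the $C\delta$-neighbourhood of $\bigcup_QA_Q$. Choose $0\le\psi\le1$ equal to $1$ on this neighbourhood, supported within distance $\delta$ of it, and with $\|\psi\|_\eta\le C\delta^{-\eta}$. By (3), (11) and (14),
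$$\sum_Qm_Q\le\int\psi\,d\nu_0+CV\delta\le\frac{\|f\|_0}H\sum_Qm_Q+C(V\delta^b+\mathcal E).$$
The first term on the right can be absorbed, so $\sum_Qm_Q\le C(V\delta^b+\mathcal E)$.

In view of (11), it remains to show that
$$\|(\mathrm{Id}-S_\delta)\,G_\#(\Theta(v)\rho_Q\mathbf 1_{\varphi\circ P\le H})\|_{TV}\le C\delta\ell^{d-1}\tag{15}$$
for each cube on which $\nabla P$ has a nonzero minor.

**Step 3: disintegration into tame sections.** Given $x$ with $0<\varphi(x)\le H$, draw $z''$ from $F(x,\cdot)/\varphi(x)$ by successive conditional quantiles. Then draw $z'$ with probabilities proportional to the terms of (13), listed in lexicographic order.

This procedure defines a map $\Sigma_\tau(x)\in Q$, with $\tau$ uniform on $[0,1]^{k-d+1}$, such that
$$P\circ\Sigma_\tau=\mathrm{Id},\qquad\rho_Q\mathbf 1_{\varphi\circ P\le H}=\int(\Sigma_\tau)_\#(\varphi\mathbf 1_{\varphi\le H})\,d\tau.$$
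We omit the null set of pairs $(x,\tau)$ where the procedure is undefined. Each conditional distribution function is a ratio of integrals of semialgebraic functions. By (F1), $\Sigma$ is therefore definable, jointly in all the parameters. It suffices to prove (15) for each fixed $\tau$.

By (F3), we may assume that $\Sigma_\tau$ is $C^2$ on an open set. It is an immersion, because it has a left inverse. Partition its domain according to which $d\times d$ minor of $\nabla\Sigma_\tau$ is largest in absolute value, and take interiors. If $\Pi$ is the corresponding coordinate projection, then $\Pi\Sigma_\tau$ is a local diffeomorphism. Its fibres have bounded cardinality by (F2). Partition again by lexicographic rank in the fibre, and take interiors.

Up to a null set, we obtain at most $C$ pieces. On each of them, $\Pi\Sigma_\tau$ is a diffeomorphism onto an open set $O\subset\Pi Q$. The map $\Gamma=\Sigma_\tau\circ(\Pi\Sigma_\tau)^{-1}:O\to Q$ is $C^2$, and $|\nabla\Gamma|\le C$ by Cramer's rule.

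After a change of variables, the contribution of this piece to the measure in (15) is
$$(G\circ\Gamma)_\#\big(\omega\det\nabla(P\circ\Gamma)\big),\qquad\omega=\Theta(v\circ\Gamma)\,\varphi(P\circ\Gamma)\operatorname{sign}\det\nabla(P\circ\Gamma).$$
Put $Y=G\circ\Gamma$. We have $|\omega|\le C$ and $|O|\le\ell^d$. By (12), this contribution is thus within $C\delta\ell^{d-1}$ in total variation of
$$\nu'=Y_\#(\omega\det\nabla Y).$$

**Step 4: integration by parts.** Let $O_t=\{z\in O:\operatorname{dist}(z,O^c)>t\}$. We claim that $\omega\mathbf 1_{O_t}$ has variation at most $C$ on every coordinate line, uniformly in $t>0$.

By (F2), the line meets $O_t$ in at most $C$ intervals. On these, the bounded definable function $\varphi(P\circ\Gamma)\operatorname{sign}\det\nabla(P\circ\Gamma)$ has variation at most $C$. By (10) and (12), the variation of $\Theta(v\circ\Gamma)$ on one interval is at most
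$$\frac C\delta\int\mathbf 1_{|v_Q\circ\Gamma|\le C\delta}\Big(|\partial(v_Q\circ\Gamma)|+\frac\delta\ell\Big)\le C.$$
Here we used that the interval has length at most $\ell$, and that each coordinate of $v_Q\circ\Gamma$ has at most $C$ monotone pieces. This proves the claim. Consequently, the distributional gradient of $\omega\mathbf 1_{O_t}$ has mass at most $C\ell^{d-1}$.

Let $Z_j$ be the $j$-th row of the cofactor matrix of $\nabla Y$. It is bounded by $C$. Since $Y$ is $C^2$, Piola's identity gives, for smooth $\psi$,
$$(\partial_j\psi)(Y)\det\nabla Y=\operatorname{div}\big(\psi(Y)Z_j\big).$$
Integrate against $\omega\mathbf 1_{O_t}$, which is compactly supported in $O$, and let $t\to0$. We obtain
$$\Big|\int\partial_j\psi\,d\nu'\Big|\le C\ell^{d-1}\|\psi\|_0.$$
Hence $\|\nu'-S_\delta\nu'\|_{TV}\le C\delta\ell^{d-1}$. Summing over the pieces and integrating in $\tau$ proves (15). ∎

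## B Proofs of the lower bounds and of the statistical results

### B.1 Proof of Proposition 5

**Initial function.** Take a smooth probability density $\varpi$ compactly supported in $(0,1)^{q-1}$, with $\varpi=1$ if $q=1$. Choose $\xi$ with the required vanishing moments and with $\|\varpi\|_0\|\xi\|_0\le1/2$. For each $x'$, define $x_1+B_0(x_1,x')$ as the inverse of $t\mapsto t+\varpi(x')\int_0^t\xi$. Then $B_0$ is smooth and compactly supported, and $X_1+B_0(X)$ has density $1+\xi$.

**One subdivision.** Let $N_0$ be a large integer, and suppose that $q\ge2$. Put $r=1/(4N_0)$ and $\lambda=2^{q-1}r^q$. Choose $N_0^q$ disjoint cubes $Q_j=a_j+r[0,1]^q$ in $(0,1)^q$, and as many disjoint closed intervals $I_j\subset(0,1)$ of length $\lambda$. The increasing diagonal affine map from $Q_j$ onto $I_j\times[1/4,3/4]^{q-1}$ preserves volume.

These maps extend to a compactly supported, volume-preserving diffeomorphism $\Psi$ of $(0,1)^q$. Indeed, the disc theorem (Hirsch, 1976, Chapter 8) gives a compactly supported diffeomorphism $\Psi_0$ that agrees with them near the cubes. The function $\det\nabla\Psi_0-1$ has mean zero and compact support in the connected open set $(0,1)^q\setminus\bigcup_jQ_j$. The argument of Moser (1965) then corrects the Jacobian by a diffeomorphism supported in that set.

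Write the first coordinate of $\Psi$ as $x_1+B_*(x)$. It pushes the uniform law to the uniform law, and it maps $Q_j$ onto $I_j$ as an affine function of $x_1$. For $q=1$, the same properties hold with $B_*=0$, $r=\lambda=1/N_0$, and $Q_j=I_j$ the intervals of the regular grid. In both cases,
$$\lambda=2^{q-1}r^q,\qquad\kappa:=(N_0r)^q\in[4^{-q},1].$$

**Iteration.** Define
$$B_{J+1}(x)=B_*(x)+\lambda\sum_jB_J\Big(\frac{x-a_j}r\Big).$$
Suppose that $X_1+B_J(X)$ has density $1+\xi_J$. The added terms only change the conditional laws on the cubes $Q_j$, each of which has mass $r^q$. Therefore $X_1+B_{J+1}(X)$ has density
$$1+\frac{r^q}\lambda\sum_j\xi_J\Big(\frac{t-\min I_j}\lambda\Big).$$
By induction, the density has the stated form, with $a=(r^q/\lambda)^J$ and $N=N_0^{qJ}$. In particular $aNh=\kappa^J$.

The rescaled copies of $B_J$ have disjoint supports, so
$$\|B_{J+1}\|_s\le\|B_*\|_s+2\lambda r^{-s}\|B_J\|_s.$$
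Since $\lambda r^{-s}\le2^s\lambda^{-c_0}$, this gives $\|B_J\|_s\le C_{N_0}2^{(s+2)J}h^{-c_0}$. It remains to choose $N_0$ so large that $4^q\vee2^{s+2}\le\lambda^{-\epsilon}$. ∎

### B.2 Proof of Theorem 2

Let $\iota:\mathbb T^d\to\mathbb R^{d+1}\subset\mathbb R^p$ be a smooth embedding with unit normal $\mathbf n$, and put $\mu^\circ=\iota_\#\mathrm{Leb}$. Let $\Phi$ be the Gaussian distribution function. A partition of unity shows that $\mu^\circ\in\mathcal U$, and the generator $\iota(\Phi(z_1),\dots,\Phi(z_d))$ shows that $\mu^\circ\in\mathcal G_k$. Since $\iota(\mathbb T^d)$ is a smooth retract of a neighbourhood, IPMs between measures on it can be computed on $\mathbb T^d$, up to constants.

**Oscillating density.** For $\delta=2^{-J}$, the density $1+\frac12\delta^\beta\cos(2\pi x_1/\delta)$ defines an element of $\mathcal P_\beta\cap\mathcal U$. The decay of the Fourier coefficients of Hölder functions gives $d_\eta\le C\delta^{\beta+\eta}$. Testing with $\delta^\gamma\cos(2\pi x_1/\delta)$ gives $d_\gamma\ge c\delta^{\beta+\gamma}$. This yields the exponent $\theta_{\mathcal P}$.

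**Two sheets.** For small $t>0$, push the uniform law on $(\mathbb R/2\mathbb Z)\times\mathbb T^{d-1}$ forward by the immersion $\iota+t\cos(\pi x_1)\mathbf n$. As for $\mu^\circ$, the result belongs to $\mathcal U$, and to $\mathcal G_k$ with $m=1$.

Each point of the torus is split symmetrically into two, so $d_\eta\le Ct^{\bar\eta}$. Testing with a cutoff of $\operatorname{dist}(\cdot,\iota(\mathbb T^d))^{\bar\gamma}$ gives $d_\gamma\ge ct^{\bar\gamma}$. This yields the exponent $\bar\gamma/\bar\eta$.

**Degenerate generator.** Apply Proposition 5 with $q=k-d+1$ and $s=\beta+1$. For large $J$, put $\varrho=h^{c_0+2\epsilon}$ and
$$U(z)=\Phi(z_1)+\varrho\,B\Big(\frac{\Phi(z_1)}\varrho-1,\Phi(z_2),\dots,\Phi(z_q)\Big),$$
$$g(z)=\iota\big(U(z),\Phi(z_{q+1}),\dots,\Phi(z_k)\big).$$

For $z\le0$ we have $|\Phi^{(j)}(z)|\le C(1+|z|)^j\Phi(z)$. Hence the derivatives of $\Phi/\varrho$ on $\{\varrho/2\le\Phi\le3\varrho\}$ are bounded by powers of $\log(1/\varrho)$. The second term of $U$ therefore has $\mathcal H^{\beta+1}$ norm at most $C_\epsilon h^\epsilon\log(1/h)^C$, which tends to zero. Thus $g\in\mathcal H^{\beta+1}_L$ for large $J$, with $L$ independent of $\epsilon$.

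Conditionally on the event $\Phi(z_1)\in[\varrho,2\varrho]$, the argument of $B$ is uniform on the cube. So $U$ has density $1+a\sum_j\xi((t-t_j')/\delta)$ with $\delta=\varrho h$, and the bumps have disjoint supports.

Put $M=aN\delta=\varrho\kappa^J$. The vanishing moments of $\xi$, and the test function $\delta^\gamma\sum_j\xi((t-t_j')/\delta)$, give respectively
$$d_\eta(g_\#\mathcal N_k,\mu^\circ)\le CM\delta^\eta,\qquad d_\gamma(g_\#\mathcal N_k,\mu^\circ)\ge cM\delta^\gamma.$$
We have $M\ge\delta^{b'}$ with $b'=(c_0+3\epsilon)/(1+c_0+2\epsilon)$, and therefore
$$M\delta^\gamma\ge(M\delta^\eta)^{\frac{b'+\gamma}{b'+\eta}}.$$
As $\epsilon\to0$, $b'$ tends to $c_0/(1+c_0)=b$.

In the first and third examples, the bounds on $d_\eta$ form geometric sequences in $J$. Every small $\Delta$ is thus reached up to a constant factor, and the three examples together prove the theorem. ∎

### B.3 Proof of Theorem 3

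Use compactly supported wavelets $\psi_{j\lambda}$ on $\mathbb R^p$ of regularity larger than $d/2$. The level-$j$ coefficients of a function in $\mathcal H^{d/2}_1$ are at most $C2^{-j(d+p)/2}$. At most $C2^{jd}$ wavelets of level $j$ meet $\mathcal M$, and their supports have bounded overlap. By Cauchy–Schwarz,
$$\mathbb E\sum_\lambda\Big|\int\psi_{j\lambda}\,d(\mu_n-\mu^\star)\Big|\le C2^{jp/2}\big(1\wedge2^{jd/2}n^{-1/2}\big).$$
Summing over the levels gives $\mathbb E\,d_{d/2}(\mu_n,\mu^\star)\le Cn^{-1/2}\log n$.

Every $\mu\in\mathcal C_n$ satisfies $d_{d/2}(\mu,\mu^\star)\le2d_{d/2}(\mu_n,\mu^\star)+n^{-1/2}$. Theorem 1 with $\eta=d/2$ and Jensen's inequality give the upper bounds.

For the lower bounds, take $\mu^\star=\mu^\circ$ and $\Delta=n^{-1/2}$ in Theorem 2. By the triangle inequality, the resulting measure belongs to $\mathcal C_n$ for every sample.

For $\gamma\ge d/2$, we have $d_\gamma\le Cd_{d/2}$, so the rate is optimal. Simultaneous optimality over $\mathcal U$ is therefore equivalent to
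$$\frac{\gamma\wedge2}{d\wedge4}\ge\frac{\beta+\gamma}{2\beta+d}\qquad\text{for all }\gamma\in[1,d/2].$$
This holds for $d=2$, and fails for $d=3$ at $\gamma=1$. For $d\ge4$ it always holds when $\gamma\ge2$. On $[1,2]$ it is most restrictive at $\gamma=1$, where it reads $d\ge2\beta+4$. ∎

### B.4 Proof of Proposition 6

Suppose that some $\nabla g_i(z)$ has a singular value at most $t$. Then $g_i(B^d(z,t))$ lies within distance $Ct^2$ of a $(d-1)$-dimensional disc of radius $Ct$. It is therefore covered by $Ct^{1-d}$ balls of radius $t^2$.

The union of these balls has $\mu$-mass at least $ct^d$, while the union of the doubled balls has $\mu^\star$-mass at most $Ct^{d+1}$. A smooth cutoff between the two unions gives
$$ct^d\le Ct^{d+1}+Ct^{-2\eta}\Delta.$$

Take $t$ to be a small constant. Then either $\Delta\ge c$, and the claim is trivial, or all singular values of all the $\nabla g_i$ exceed $t$. In the second case, a partition of unity shows that $\mu\in\mathcal U$ for a larger constant $L$, and Theorem 1 applies. ∎
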